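# HOW MUCH ARE n ROLLOUTS WORTH? SHARP VARIANCE LIMITS FOR UNBIASED TREE POLICY GRADIENTS UNDER A HARD BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-structured policy gradients have been analysed for previsible branching at a given expected cost. We determine how much an unbiased tree estimator can gain when the budget must hold on every run. We consider finite tasks of horizon $L$, on-policy rollouts that run to completion, and estimators that weight the sampled scores and remain unbiased when the policy and environment change. Our unit is one independent completion with the best state-dependent baseline. Then $n$ rollouts are worth at most $n$ if branching is previsible, at most $2^{n-1}$ if the branches may share their budget, and at most $\binom{L+n-1}{n-1}$ if the sampler may also return to earlier vertices. For $L\ge n-1$, all three bounds are sharp. When generated steps are capped instead, the budget of two completions is worth at most the number of partitions of the integers $0,\dots,L$, which is again sharp. The extremal tasks have rare successes. On a long chain of tool calls with a fixed success probability per call, we also find the asymptotically optimal variance in each class for fixed $n$. An optimal sampler rewinds to a geometrically distributed distance before the first failure.

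## 1 INTRODUCTION

Group-relative policy gradients draw a fixed number of completions for each prompt (Kool et al., 2019; Shao et al., 2024). Tree methods spend the same allowance on rollouts with common prefixes (Dong et al., 2025; Ji et al., 2026). Anonymous (2026) gives an unbiased estimator and its exact variance for trees that are *previsible*, meaning that each vertex chooses its number of children from its own ancestral path. That paper compares designs at equal expected cost. It also notes that two existing samplers with a fixed number of rollouts are not previsible. ARPO shares a budget among its chains and restarts unused budget at the root, while Tree-GRPO returns to finished chains. The repairs it mentions are separate per-chain budgets and expansion depths chosen in advance.

We ask what previsibility gives up under a hard budget, and how low the variance can go without it. Say that an estimator is *worth* $M$ if its variance equals that of $M$ independent completions with the best state-dependent baseline. Table 1 gives the largest possible worth for three nested classes of samplers.

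| sampler | what it may do | cap of $n$ rollouts | cap of $2L$ edges |
|---|---|---|---|
| previsible | read its own path | $n$ | $L+1$ |
| forward | also read other branches | $2^{n-1}$ (for $L\ge n-1$) | $e^{(1.39\ldots+o(1))\sqrt L}$ |
| retrospective | also reopen old vertices | $\binom{L+n-1}{n-1}$ | $\sum_{j=0}^{L}\mathrm{part}(j)=e^{(2.56\ldots+o(1))\sqrt L}$ |

Table 1: **The supremum of the worth** over the tasks and unbiased designs of Section 2. Here $\mathrm{part}(j)$ is the number of partitions of $j$.

To see where these numbers come from, take a task that succeeds only if $L$ unlikely steps all go well. A previsible branch must leave enough budget for the event that every other branch is equally lucky. A forward sampler can see that only one branch has survived, and doubles it $n-1$ times. A retrospective sampler pays only when a step fails, so it benefits from every way of distributing up to $n-1$ failures among $L$ steps.

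Three consequences follow for the design of samplers.

First, **under a rollout cap, no previsible tree beats independent completions with the best baseline**, even if an oracle places its forks. This covers both repairs above. Budget sharing needs no repair, since the estimator of Anonymous (2026) remains unbiased for every forward sampler.

Second, **retrying after a failure can be made unbiased and optimal**. Suppose each step succeeds with a fixed probability $\varepsilon$. For fixed $n$ and $L\to\infty$, the best worth is asymptotic to $(\gamma L)^{n-1}/(n-1)!$, where $\gamma=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$.

Third, **a front-loaded noise profile does not rule out large gains**. At the budget of $n\ge3$ completions, it limits previsible trees to a factor of two, but retrospective trees can still gain a factor of order $L$.

The lower bounds on variance hold for every task in our setting. The matching examples have low pass rates, and their observations show where a rollout first went wrong. We make no claim about the gains on typical language-model tasks.

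## 2 Setup

Fix a prompt, finite sets of actions and observations, and a terminal reward $r$. Every trajectory has $L\ge2$ steps. The policy and environment induce a law $P$ on trajectories, and we consider only histories of positive probability. Write $S_t$ for the history after $t$ steps, $V(s)=\mathbb E[r\mid s]$, $G(s)=\nabla_\theta V(s)$ and $G=G(S_0)$. Let $\psi_t$ be the policy score at step $t$, and put $\Psi=\sum_t\psi_t$. The variance of a vector means the trace of its covariance.

**Tree sampling under a hard budget.** A sampler begins with one rollout from the root. It then repeatedly either stops, or picks a nonterminal vertex and draws a fresh on-policy rollout from there to the horizon. Its choices may depend on the tree so far and on independent random seeds. A rollout from depth $t$ has price $c_t$, where $c_0\ge\dots\ge c_{L-1}>0$. Let vertex $v$ have history $s_v$, depth $|v|$ and $N_v$ children. The budget $K\ge c_0$ is *hard*: on every run,

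$$c_0+\sum_{v\text{ nonterminal}}(N_v-1)\,c_{|v|}\le K. \tag{1}$$

A *rollout cap* has $c_t=1$ and $K=n$. An *edge cap* has $c_t=L-t$, so that the left side of (1) is the number of edges. Trajectories that end early can be padded to length $L$. Padding is free under a rollout cap, but under an edge cap the fixed length is a real assumption.

**Three classes of samplers.**

- A sampler is *previsible* if $N_v$ is determined by $s_v$, the child indices on the path to $v$, and the seeds. This includes the kernels of Anonymous (2026) that obey (1).
- A sampler is *forward* if it expands each nonterminal vertex exactly once. It chooses the next vertex $v$ and the count $N_v\ge1$ from everything seen so far, and only then draws the $N_v$ independent transitions.
- Every sampler is *retrospective*.

Previsible samplers are forward. A forward sampler fits the general definition because it can draw whole rollouts and read them one step at a time. The first child of $v$ comes from the rollout already passing through $v$, and each other child starts a new one. We allow the root to have a single child.

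**Unbiased designs.** A *design* is a sampler together with a rule that assigns integrable scalar coefficients $W_e$ to the edges, as a function of the whole run. Its estimator is

$$\widehat g=\sum_e W_e\,\psi(e). \tag{2}$$

The design is *unbiased* if, with the sampler and coefficient rule held fixed, $\mathbb E\widehat g$ is the policy gradient for every policy, parametrization and environment with the same possible histories.

A design may be tuned to one task and may hard-code that task's exact values, gradients and entropies. Its unbiasedness must not depend on those inputs being correct. The definition therefore excludes methods that rely on knowing the action probabilities, such as summing over all actions.

## 3 Main Results

### 3.1 Unbiasedness

We recall the anchored estimator of Anonymous (2026). Let $w(v)=\prod_{u\prec v}1/N_u$, and let $\widehat V_v$ be the $w$-weighted mean reward of the leaves below $v$. The anchors are a set of vertices with at least two children, including the root. Write $\alpha(v)$ for the last anchor on the path to $v$, possibly $v$ itself. Then

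$$\widehat g_{\rm anc}=\sum_{e=(v,u)}w(u)\,\frac{\widehat V_u-\widehat V_{\alpha(v)}}{1-w(u)/w(\alpha(v))}\,\psi(e). \tag{3}$$

**Theorem 3.1** (Shared budgets). *Let a forward sampler give the root at least two children, and decide whether $v$ is an anchor when it chooses $N_v$. Then $\widehat g_{\rm anc}$ is unbiased.*

Of the two features of ARPO mentioned above, only the restarts at the root fall outside this theorem.

Retrospective samplers need different weights. These are built from the following sets, which also give our lower bound.

**Definition 3.2** (Fork patterns). For $1\le t\le L$, let

$$\Delta_t=\Big\{k\in\mathbb Z_{\ge0}^{L}:\ \sum_{i=0}^{L-1}c_ik_i\le K-c_0,\quad k_i=0\text{ for }i\ge t\Big\}.$$

We read $k_i$ as a number of extra rollouts started at depth $i$, and write $|k|=\sum_ik_i$.

A *rewinding sampler* keeps a current trajectory, initially its first rollout. It may stop, or rewind to depth $t$ and replace the suffix by a fresh rollout. Depth $t$ is available if it is affordable and is at least the depth of any previous rewind. Stopping and each available depth must have positive probability.

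Let $\omega$ be the final trajectory and let $k$ count the rewinds at each depth. Let $\Pi$ be the product of the probabilities of the sampler's choices, including the final stop. For any fixed function $j(\omega)\in\{1,\dots,L\}$, define

$$\widehat g_{\rm rw}=\frac{\mathbf 1\{k\in\Delta_{j(\omega)}\}}{|\Delta_{j(\omega)}|\;\Pi}\;r(\omega)\Psi(\omega). \tag{4}$$

**Theorem 3.3** (Rewinding). *For every rewinding sampler, $\widehat g_{\rm rw}$ is unbiased.*

Both theorems are proved in Appendix A.

### 3.2 Exact Variance Limits

**Definition 3.4** (Noise profile and worth). For a baseline function $b$, put

$$X_b=\sum_{t=1}^L\big(r-b(S_{t-1})\big)\psi_t,\qquad D_t^b=\mathbb E[X_b\mid S_t]-\mathbb E[X_b\mid S_{t-1}].$$

Since $D_t^b=D_t^0-b(S_{t-1})\psi_t$, a single baseline $b^*$ minimises $\mathbb E[\|D_t^b\|^2\mid S_{t-1}]$ at every history. Define

$$q_t^*=\mathbb E\|D_t^{b^*}\|^2,\qquad \sigma^2=\sum_tq_t^*=\min_b\mathrm{Var}(X_b).$$

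When $\sigma^2>0$, the *worth* of $\widehat g$ is $\sigma^2/\mathrm{Var}(\widehat g)$.

Worth measures what branching adds beyond the best baseline. A tree of worth at most $n$ can still beat $n$-sample REINFORCE leave-one-out (RLOO), whose baseline need not be the best one.

To each class we attach a count:

$$M_t^{\rm prev}=\max_{k\in\Delta_t}(1+|k|),\qquad M_t^{\rm fwd}=\max_{k\in\Delta_t}\prod_i(1+k_i),\qquad M_t^{\rm ret}=|\Delta_t|. \tag{5}$$

The set $\Delta_t$ consists of the lattice points of a simplex. The three counts are the sizes of its longest axis, its largest box, and the whole set.

**Theorem 3.5** (Lower bound). *On every task, every unbiased design satisfies*

$$\boxed{\ \mathrm{Var}(\widehat g)\ \ge\ \sum_{t=1}^L\frac{q_t^*}{M_t}\ \ge\ \frac{\sigma^2}{M_L}\ } \tag{6}$$

*where $M_t$ is the count in (5) for the class of its sampler.*

The proof is in Appendix B. It shows that no sampler visits a history $s$ of depth $t$ more than $M_tP(s)$ times on average, and then applies an information inequality.

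**Definition 3.6** (Chain tasks). Fix $\varepsilon\in(0,1)$ and a probability vector $\lambda$ on $\{1,\dots,L\}$.

- At step 1 a logistic policy draws $a\sim\mathrm{Bernoulli}(\varepsilon)$, with score $a-\varepsilon$. If $a=1$, the environment announces a length $J=j$ with probability $\lambda_j\varepsilon^{L-j}$, and with the remaining probability announces none. The step is a *hit* if a length is announced and a *miss* otherwise.
- Steps $2,\dots,J$ are tool calls with a single available action. Each is a hit with probability $\varepsilon$ and a miss otherwise.
- After a miss, or after step $J$, the remaining steps are deterministic padding. The reward is 1 if there was no miss and 0 otherwise.

The pass rate is $p=\varepsilon^L$, and a success with $J=j$ has probability $\lambda_jp$. The *uniform chain* has $\lambda_L=1$. It requires $L$ consecutive hits, each of probability $\varepsilon$.

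**Theorem 3.7** (Sharpness). *Fix $L$, the prices and the budget, and let $\varepsilon\to0$.*

1. *In each class there are unbiased designs on the uniform chain whose worth tends to $M_L$. Under a rollout cap with $n\ge2$, the forward design can use $\widehat g_{\rm anc}$.*
2. *For every $\lambda$, the chain task has $q_t^*/\sigma^2\to\lambda_t$, and a rewinding design has variance $(1+o(1))\sum_tq_t^*/M_t^{\rm ret}$.*

Thus the retrospective bound in (6) is sharp for every shape of the profile. The proof is in Appendix C.

## 4 Design Implications

### 4.1 Cost

**Corollary 4.1.** *The suprema of the worth are those in Table 1. The two constants in the exponents are $\sqrt{2B}$, with $B=\sum_{i\ge1}\ln^2(1+1/i)$, and $\pi\sqrt{2/3}$ (Appendix D).*

The hard budget is essential here. If cost is bounded only in expectation, a previsible kernel can afford a very large subtree below a rare history, as in classical splitting (Glasserman et al., 1999).

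> **Budget Principle**: When the number of rollouts is fixed, let the chains share it. With separate budgets, branching cannot beat independent completions with the best baseline.

### 4.2 Where to branch

Theorem 3.7 makes every step unlikely. The separation persists when each step succeeds with a fixed probability, however close to one. In that regime (6) no longer gives the optimal retrospective variance, and we need a stronger lower bound.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and a rollout cap $n\ge2$. As $L\to\infty$, the supremum of the worth over unbiased designs on the uniform chain is*

$$n,\qquad 2^{n-1}-o(1),\qquad (1+o(1))\,\frac{(\gamma L)^{n-1}}{(n-1)!},\quad\text{where }\gamma=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon},$$

*for previsible, forward and retrospective samplers respectively (Appendix E).*

After a failure, the design attaining the third value rewinds to $d$ steps before the last good vertex with probability at least $(1-\sqrt\varepsilon)\,\varepsilon^{d/2}$, whenever that depth is available.

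> **Rewinding Principle**: On a long chain with compounding errors, restart a geometric number of steps before the first error. The ratio is the square root of the per-step success probability.

### 4.3 When do trees help

Anonymous (2026, Proposition I.1) proves that late, data-independent branching cannot help when the noise profile is non-increasing. Those restrictions on the sampler cannot simply be dropped.

**Proposition 4.3** (informal). *Suppose $q_1^*\ge\dots\ge q_L^*$, and fix $n\ge3$. A previsible tree with at most $nL$ edges is worth at most $2n$. As $L\to\infty$, a forward tree with at most $n$ rollouts can still be worth $2^{n-1}-o(1)$, and the supremum for retrospective trees with $n$ rollouts is $(n-2+o(1))L$ (Appendix F.1).*

The pass rate gives a limit that does not involve the horizon.

**Proposition 4.4** (informal). *Suppose rewards are binary with pass rate $p$, and $\|\Psi\|^2=O(\sigma^2/p)$ on successful trajectories. For fixed $n$, any unbiased design with $n$ rollouts is worth $O(1+\ln^{n-1}(1/p))$. Uniform chains attain this order (Appendix F.2).*

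> **When trees do not help much**: With a small fixed group, a moderate pass rate and no unusually large scores, hindsight adds at most a bounded factor.

## 5 Related work

**Tree policy gradients.** Our notation, the estimator (3) and the truncation used to prove Theorem 3.1 come from Anonymous (2026). EPIG-Tree (Khomich et al., 2026) derives an optimal allocation of suffixes among given candidate edges. OPTS-TTPO (Lu et al., 2026) proves unbiasedness for prefix-measurable branching, and bounds the bias of a capped, outcome-dependent search without removing it. These works analyse specific estimators. To our knowledge, sharp limits over all unbiased designs under a hard budget were not known.

**Splitting and rewinding.** Weighted ensemble methods remain unbiased when splitting depends on the whole population (Aristoff, 2018), and Theorem 3.1 is the analogue for anchored gradients. Webber et al. (2020) give an asymptotically sharp variance bound within that family. Adaptive multilevel splitting is unbiased although it branches after inspecting complete paths (Bréhier et al., 2016). Kahalé (2017) optimises data-independent resampling at a given expected cost; his Proposition 2.6 has the same form as our previsible bound under an edge cap. Azarmehr et al. (2026) study the expected time to reach a target by rewinding. They use essentially our uniform chain, and show that optimal search trees are caterpillars. They do not study unbiased estimation.

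**Lower bounds and weights.** The information inequality behind Theorem 3.5 is the sequential Cramér–Rao argument of Wolfowitz (1947). Huang and Jiang (2020) give Cramér–Rao bounds for policy gradients from independent trajectories. Theorem 4.2 compares the task with a distant alternative, an idea due to Barankin (1949). The factor $1/\Pi$ in (4) is an inverse-probability weight in the sense of Horvitz and Thompson (1952).

## 6 Conclusion

Under a hard budget, the largest gain from unbiased branching is a count of lattice points, and the sampler's information decides which points are counted. With $n$ rollouts, previsible sampling reaches $n$, budget sharing reaches $2^{n-1}$ once $L\ge n-1$, and hindsight reaches $\binom{L+n-1}{n-1}$. Our analysis leaves out biased estimators, abandoned rollouts and methods that rely on known action probabilities. The rewinding design is also tuned to tasks whose first error is visible, and it may have large variance elsewhere. How much of its gain survives when that error must be located by a noisy verifier remains open.

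## A Unbiasedness beyond previsibility

By (1), a run contains a bounded number of transitions. All martingales below therefore have bounded length. Expectations of integrable functions of a run are polynomials in the transition probabilities, so we may differentiate them term by term.

**Lemma A.1.** *For a forward sampler and any history $s$, we have $\mathbb E\sum_{v:\,s_v=s}w(v)=P(s)$. In particular, $\widehat g_0=\sum_{\text{leaves }u}w(u)r(s_u)\Psi(s_u)$ is unbiased.*

*Proof.* Place a marker at the root. When its vertex is expanded, move it to a uniformly chosen child, without telling the sampler. The child can be chosen before the transitions are drawn, so the marker's trajectory has law $P$. Given the finished tree, the marker visits $v$ with probability $w(v)$. □

*Proof of Theorem 3.1.* Let $\mathcal L$ be the set of unexpanded vertices at some stage, terminal ones included. Evaluate (3) on the revealed tree, using $V(s_u)$ as the reward at each $u\in\mathcal L$, and add $\sum_{u\in\mathcal L}w(u)G(s_u)$. This quantity starts at $G$ and ends at $\widehat g_{\rm anc}$. We check that it is a martingale.

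Condition on the past, the next vertex $v$, its child count $N$ and its anchor status. Let its children be $u_1,\dots,u_N$. The terms of the old edges are affine in $V(s_v)$, with known coefficients. Expansion replaces this value by $N^{-1}\sum_iV(s_{u_i})$, whose conditional mean is $V(s_v)$.

The term $w(v)G(s_v)$ is replaced by

$$\frac{w(v)}N\sum_{i=1}^N\Big[\big(V(s_{u_i})-b_i\big)\psi(v,u_i)+G(s_{u_i})\Big].$$

Here $b_i$ is the weighted mean of $V$ over the unexpanded vertices below $\alpha(v)$ other than $u_i$. It is conditionally independent of the $i$th transition, so $b_i\psi(v,u_i)$ has mean zero. Differentiating $V(s)=\mathbb E[V(S')\mid s]$, where $S'$ is the next history, gives $G(s)=\mathbb E[V(S')\psi+G(S')\mid s]$. The displayed expression therefore has mean $w(v)G(s_v)$. □

*Proof of Theorem 3.3.* A pattern $k\in\Delta_L$ determines the rewind depths $t_1\le\dots\le t_m$, where $m=|k|$. Let $\omega^0,\dots,\omega^m=\omega$ be the successive trajectories, and write $\omega_{:t}$ for the prefix of length $t$. Because the depths are non-decreasing, the possible runs with pattern $k$ are exactly those in which each $\omega^{i-1}$ extends $\omega_{:t_i}$. Such a run has probability

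$$\Pi\cdot P(\omega^0)\prod_{i=1}^mP(\omega^i\mid\omega_{:t_i})=\Pi\cdot P(\omega)\prod_{i=1}^mP(\omega^{i-1}\mid\omega_{:t_i}). \tag{7}$$

Multiplying by (4) cancels $\Pi$. The sum over each discarded trajectory $\omega^{i-1}$ equals one, and the sum over $k$ cancels $|\Delta_{j(\omega)}|$. What remains is $\sum_\omega P(\omega)r(\omega)\Psi(\omega)=G$. □

## B The lower bound

### B.1 Counting visits

Let $Z(s)$ be the number of vertices with history $s$ in the finished tree.

**Lemma B.1.** *If $s$ has depth $t\ge1$, then $\mathbb EZ(s)\le M_tP(s)$.*

*Proof. Previsible samplers.* Fix the seeds and extend $s$ to a trajectory $\omega$. Label vertices by their sequences of child indices. Let $\mathcal T_\omega$ be the tree produced when every transition on every branch follows $\omega$. This is a possible run, so it obeys (1). Its number of vertices at depth $t$ is $1+\sum_{|v|<t}(N_v-1)\le M_t^{\rm prev}$.

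By previsibility, a label appears in an actual run with history $s$ exactly when it is a depth-$t$ label of $\mathcal T_\omega$ and its own $t$ transitions follow $s$. For each such label this has probability $P(s)$.

*Forward samplers.* Along the path to a vertex $v$ of depth $t$, the numbers $N_u-1$ form an element of $\Delta_t$. Hence $w(v)\ge1/M_t^{\rm fwd}$, and Lemma A.1 gives the claim.

*Retrospective samplers.* Let $s_0,\dots,s_t=s$ be the prefixes of $s$, and reveal the rollouts one transition at a time. Say that the run is in *phase* $i$ when $s_i$ is the longest of $s_0,\dots,s_{t-1}$ to have appeared. A *trial* of phase $i$ is a transition drawn during that phase from a vertex with history $s_i$. Given the past, it produces $s_{i+1}$ with probability $P(s_{i+1}\mid s_i)$.

Every vertex with history $s$ is produced by a trial of phase $t-1$. Assign it the pattern $k$ in which $1+k_i$ is the number of trials of phase $i$ made up to and including its creation. Distinct vertices receive distinct patterns.

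These patterns lie in $\Delta_t$. The first trial of phase $i$ belongs to the rollout that opened the phase. A rollout leaves depth $i$ at most once, so each further trial belongs to a new rollout, begun during phase $i$ at depth at most $i$. That rollout has price at least $c_i$. Thus $c_0+\sum_ic_ik_i\le K$.

Finally, a given pattern $k$ occurs only if, for each $i<t$, trial number $1+k_i$ of phase $i$ takes place and produces $s_{i+1}$. By successive conditioning, this has probability at most $\prod_iP(s_{i+1}\mid s_i)=P(s)$. Sum over $k\in\Delta_t$. □

### B.2 An information identity

For a centred scalar function $h$ of the trajectory, put $d_h(s)=\mathbb E[h\mid s]-\mathbb E[h\mid s^-]$, where $s^-$ is $s$ without its last step. Let $\Gamma_h$ be the sum of $d_h(s_v)$ over all non-root vertices.

**Lemma B.2.** *For every task and unbiased design there is a baseline $b$ such that, for every centred $h$,*

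$$\mathbb E[(\widehat g-G)\Gamma_h]=\mathbb E[X_bh],\qquad \mathbb E\Gamma_h^2=\sum_s\mathbb EZ(s)\,d_h(s)^2.$$

*Proof.* In order of generation, the summands of $\Gamma_h$ are martingale differences. This gives $\mathbb E\Gamma_h=0$ and the second identity.

Let $Q$ be any trajectory law with the same support as $P$. It factors into a policy $\pi_Q$ and an environment. Let $m_Q(s,a)$ be the expected sum, under $Q$, of the coefficients of edges that take action $a$ at history $s$. Consider a parametrization that changes only $\pi_Q(\cdot\mid s)$. Its score can be any $f$ with $\sum_a\pi_Q(a\mid s)f(a)=0$, and unbiasedness gives

$$\sum_a\Big(m_Q(s,a)-Q(s)\pi_Q(a\mid s)\,\mathbb E_Q[r\mid s,a]\Big)f(a)=0.$$

The bracket is therefore a multiple of $\pi_Q(\cdot\mid s)$. So

$$m_Q(s,a)=Q(s)\pi_Q(a\mid s)\big(\mathbb E_Q[r\mid s,a]-b_Q(s)\big)$$

for some $b_Q(s)$, which is smooth in $Q$ because $m_Q$ is. Put $b=b_P$.

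Now keep the score vectors $\psi(s,a)$ at their values for the original task, but sample under $Q$. Then

$$\mathbb E_Q\widehat g=\mathbb E_QX_b-\sum_sQ(s)\big(b_Q(s)-b(s)\big)\sum_a\pi_Q(a\mid s)\psi(s,a). \tag{8}$$

Both $b_Q-b$ and the inner sum vanish at $Q=P$, so the last term has derivative zero there.

Take $Q_\zeta(\omega)=P(\omega)(1+\zeta h(\omega))$ for small $\zeta$. Its transitions are

$$Q_\zeta(s\mid s^-)=P(s\mid s^-)\,\frac{1+\zeta\,\mathbb E[h\mid s]}{1+\zeta\,\mathbb E[h\mid s^-]}.$$

The sampler's rule does not depend on $\zeta$, so the log-likelihood of a run has derivative $\Gamma_h$ at zero. Differentiating (8) gives $\mathbb E[\widehat g\,\Gamma_h]=\mathbb E[X_bh]$. □

*Proof of Theorem 3.5.* Fix a coordinate $i$. Take $h=\sum_tD^b_{t,i}/M_t$ and put $I=\sum_t\mathbb E(D^b_{t,i})^2/M_t$. Orthogonality of martingale differences gives $\mathbb E[X_{b,i}h]=I$. Lemmas B.1 and B.2 give $\mathbb E\Gamma_h^2\le I$. By Cauchy–Schwarz, $I^2\le\mathrm{Var}(\widehat g_i)\,I$, so $\mathrm{Var}(\widehat g_i)\ge I$. Sum over coordinates, and use $\mathbb E\|D_t^b\|^2\ge q_t^*$ and $M_t\le M_L$. □

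## C Designs that attain the bound

### C.1 The profile of a chain task

In a chain task, $X_b=(1-\varepsilon)r-b(S_0)(a-\varepsilon)$. Minimising over $b(S_0)$ lowers the variance by $(1-\varepsilon)^3p^2/\varepsilon$, which gives

$$\sigma^2=(1-\varepsilon)^2p\,(1-p/\varepsilon). \tag{9}$$

We have $V(S_0)=p$, and for $t\ge1$,

$$\mathbb EV(S_t)^2=p\sum_j\lambda_j\varepsilon^{\max(j-t,0)}.$$

Also $D_t^0=(1-\varepsilon)(V(S_t)-V(S_{t-1}))$, and the baseline affects only $t=1$. Since $p/\varepsilon\le\varepsilon$, it follows that $q_t^*=p(\lambda_t+O(\varepsilon))$.

Anonymous (2026) defines its profile $q_t$ as $n$ times the variance of RLOO revealed at step $t$. Here RLOO differs from $(1-\varepsilon)n^{-1}\sum_ir_i$ by an average of terms $r_j(a_i-\varepsilon)$ with $i\ne j$. Each has second moment at most $p\varepsilon$. Hence $q_t=p(\lambda_t+o(1))$ as well.

### C.2 A forward design

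Fix $k\in\Delta_L$ and grow the tree level by level. At depth $t$, give $1+k_t$ children to the first vertex with no miss, if there is one. Give every other vertex one child. This obeys (1). Write $\widehat V$ for the value estimate at the root.

**Lemma C.1.** *For fixed $L$ and $k$, as $\varepsilon\to0$,*

$$\mathbb E\widehat V^2\le p\Big(\sum_j\frac{\lambda_j}{\prod_{t<j}(1+k_t)}+O(\varepsilon)\Big).$$

*Moreover $\widehat g_0=(1-\varepsilon)\widehat V$, and if $k_0\ge1$ then $0\le\widehat g_{\rm anc}\le\widehat V$.*

*Proof.* A run with $\widehat V>0$ contains a successful path, say with $J=j$. Suppose the tree contains no other hit. Then that path received every fork at depths below $j$, so $\widehat V=1/\prod_{t<j}(1+k_t)$. There are $\prod_{t<j}(1+k_t)$ choices of child indices for its first $j$ steps, each of probability at most $\lambda_jp$. These runs give the main term. Any other arrangement of hits with $\widehat V>0$ contains an additional hit, so it has probability at most $p\varepsilon$. There are boundedly many arrangements, and $\widehat V\le1$.

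Only root edges have nonzero scores, which gives the formula for $\widehat g_0$. If the root has $N\ge2$ children with actions $a_i$ and value estimates $\widehat V_i$, rearranging (3) gives

$$\widehat g_{\rm anc}=\frac1N\sum_i\widehat V_i\Big(a_i-\frac1{N-1}\sum_{l\ne i}a_l\Big).$$

When $\widehat V_i>0$ we have $a_i=1$, so the bracket lies in $[0,1]$. □

### C.3 A rewinding design

Put $\delta=\sqrt\varepsilon$ and $\gamma=(1-\delta)/(1+\delta)$, and fix $\eta\in(0,1)$. Let $H$ be the number of hits on the current trajectory. Give each available depth $t\le H$ the mass $(1-\delta)\delta^{H-t}$. These masses sum to less than one. Spread the remainder evenly over all available choices, including stopping, and call the result $\mu$.

After a failed trajectory, choose according to $\mu$. After a successful one, stop with probability $1-\eta$ and otherwise choose according to $\mu$. In (4), take $j(\omega)=J$ on successes and $j(\omega)=L$ otherwise.

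**Lemma C.2.** *On a chain task,*

$$\mathbb E\widehat g_{\rm rw}^2\le\frac{(1-\varepsilon)^2p}{1-\eta}\sum_j\frac{\lambda_j}{|\Delta_j|^2}\sum_{k\in\Delta_j}\ \prod_{t<j}\Big(\frac1\gamma+\frac{\delta^{\,j-t}}{\eta(1-\delta)}\Big)^{k_t}. \tag{10}$$

*Proof.* By (7), a successful final trajectory with $J=j$ and a pattern $k\in\Delta_j$ together contribute $(1-\varepsilon)^2\lambda_jp\,|\Delta_j|^{-2}\,\mathbb E[1/\Pi]$. This expectation treats the discarded trajectories as independent continuations from the prefixes of the final one.

The final stop contributes a factor of at most $1/(1-\eta)$ to $1/\Pi$. A trajectory discarded by a rewind to depth $t<j$ has $H\ge t$, and contributes a factor of at most

$$\frac{\delta^{-(H-t)}}{1-\delta}\Big(1+\frac{\mathbf 1\{r=1\}}\eta\Big).$$

Since $\Pr(H-t\ge d)\le\varepsilon^d$, comparison with a geometric variable gives

$$\mathbb E\,\delta^{-(H-t)}\le\sum_{d\ge0}(1-\varepsilon)\varepsilon^d\delta^{-d}=1+\delta.$$

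For $t\ge1$ we have $\mathbb E[\delta^{-(H-t)};r=1]=\delta^{j-t}$. For $t=0$ this expectation is at most $\varepsilon^L\delta^{-L}\le\delta^j$. Multiplying the bounds for the independent continuations proves (10). □

*Proof of Theorem 3.7.* For the forward class, apply Lemma C.1 to the uniform chain with a pattern attaining $M_L^{\rm fwd}$, and use (9). Under a rollout cap with $n\ge2$, we can permute its coordinates so that $k_0\ge1$. For the previsible class, take $k=(0,\dots,0,M_L^{\rm prev}-1)$. That sampler is previsible because its tree is a single path until the last step.

For the retrospective class, put $\eta=\sqrt\delta$ in (10). Each product tends to one, so

$$\mathrm{Var}(\widehat g_{\rm rw})\le(1+o(1))\,p\sum_j\lambda_j/M_j^{\rm ret}.$$

Appendix C.1 identifies the profile, and Theorem 3.5 supplies all the reverse inequalities. □

## D Evaluating the counts

Under a rollout cap, the constraint is $|k|\le n-1$. Thus $M_t^{\rm prev}=n$ and $M_t^{\rm ret}=\binom{t+n-1}{n-1}$. Also $\prod_i(1+k_i)\le2^{|k|}$, with equality for zero-one vectors. So $M_L^{\rm fwd}=2^{n-1}$ when $L\ge n-1$.

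Under a cap of $2L$ edges, index depths by the remaining length $j=L-t$. A pattern is then a partition of an integer at most $L$, with $k_{L-j}$ parts of size $j$. This gives $M_L^{\rm prev}=L+1$ and $M_L^{\rm ret}=\sum_{j\le L}\mathrm{part}(j)$. The latter's growth follows from $\ln\mathrm{part}(L)\sim\pi\sqrt{2L/3}$ (Hardy and Ramanujan, 1918).

For the forward count, the $i$th part of size $j$ costs $j$ and adds $x_i=\ln(1+1/i)$ to $\ln\prod_t(1+k_t)$. With $\xi=\sqrt{B/(2L)}$,

$$\ln M_L^{\rm fwd}\le\xi L+\sum_{i,j\ge1}\max(x_i-\xi j,0)\le\xi L+\frac B{2\xi}=\sqrt{2BL}.$$

Conversely, fix $I$ and put $B_I=\sum_{i\le I}x_i^2$. Take all pairs $(i,j)$ with $i\le I$ and $j\le x_i/\xi$. They form a pattern because $x_i$ is decreasing. Its cost is $(B_I/B)L+O(\sqrt L)$, which is at most $L$ for large $L$. Its log-product is $(B_I/B)\sqrt{2BL}-O(1)$. Let $L\to\infty$ and then $I\to\infty$. Theorems 3.5 and 3.7 now give Corollary 4.1. □

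## E Where to branch: proof of Theorem 4.2

### E.1 Attainment

Independent completions with baseline $b^*$ are worth exactly $n$.

For the forward class, put $h=\lfloor L/(n-1)\rfloor$. Use Appendix C.2 with binary forks at depths $0,h,\dots,(n-2)h$. These cut the chain into $n-1$ blocks, each passed with probability at most $\varepsilon^h$. Repeat the proof of Lemma C.1 with passed blocks in place of hits. The number of arrangements now depends only on $n$, so $\mathbb E\widehat V^2\le p(2^{1-n}+O(\varepsilon^h))$. By (9), $\widehat g_0$ is worth $2^{n-1}-o(1)$. Theorem 3.5 shows that these first two values are optimal.

For the retrospective class, use (10) with $\lambda_L=1$ and fixed $\eta$. The products are bounded uniformly in $L$. Only an $O(L^{-1/2})$ fraction of the patterns rewind to a depth above $L-\sqrt L$, and every other product is at most $\gamma^{1-n}+o(1)$. The worth is therefore at least $(1-\eta-o(1))\gamma^{n-1}\binom{L+n-1}{n-1}$. Let $\eta\to0$.

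### E.2 The retrospective lower bound

**An alternative environment.** Fix an integer $m\ge1$ and put

$$\ell=L-m,\qquad y=\sqrt\varepsilon\,(1-L^{-1/2}),\qquad v=\varepsilon^m(1-\varepsilon^m).$$

Define $Q_\zeta$ by two changes to the environment. Steps $2,\dots,\ell$ have hit probability $y$. After $\ell$ hits, the law of the last $m$ steps is multiplied by $1+\zeta(r-\varepsilon^m)$. The policy is unchanged, and its gradient under $Q_\zeta$ is $(1-\varepsilon)\varepsilon y^{\ell-1}(\varepsilon^m+\zeta v)$.

Let $\Gamma$ be the derivative at $\zeta=0$ of the log-likelihood of a run. Let $\nu$ be the finite measure on runs with density $(dQ_0/dP)^2$ relative to $P$. Differentiate the unbiasedness identity, and use $\mathbb E_{Q_0}\Gamma=0$ and Cauchy–Schwarz under $P$. With $G$ still denoting the original gradient,

$$\big((1-\varepsilon)\varepsilon y^{\ell-1}v\big)^2=\big(\mathbb E_{Q_0}[(\widehat g-G)\Gamma]\big)^2\le\mathrm{Var}_P(\widehat g)\int\Gamma^2\,d\nu. \tag{11}$$

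**Weights of runs.** The measure $\nu$ is obtained by running the sampler with each transition probability replaced by the weight $Q_0^2/P$. At steps $2,\dots,\ell$, a hit and a miss have respective weights

$$z=y^2/\varepsilon=(1-L^{-1/2})^2,\qquad \gamma_L=\frac{(1-y)^2}{1-\varepsilon}\to\gamma.$$

All other transitions keep their probabilities. The total weight of a rollout from any vertex is at most $T=1+\gamma_L/(1-z)=O(\sqrt L)$.

Let $d_i$ be the largest number of hits on a trajectory after $i$ rollouts, capped at $\ell$, with $d_0=0$. Let $\tau$ be the first $i$ with $d_i=\ell$. Put $Y(0)=1$ and $Y(d)=\varepsilon z^{d-1}$ for $d\ge1$. Given a past with $d_{i-1}=d$, the outcomes of the next rollout with $d_i=d'$ have total weight at most

$$T\ \text{ if }d'=d,\qquad \gamma_L\frac{Y(d')}{Y(d)}\ \text{ if }d<d'<\ell,\qquad \frac{Y(\ell)}{Y(d)}\ \text{ if }d<d'=\ell.$$

Indeed, a rollout that raises the record starts at depth at most $d$, and every hit has weight at most one.

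The factors $Y$ telescope. If the record rises $j$ times before rollout $i$, there are $\binom{i-1}j$ choices of when it rises and at most $L^j/j!$ choices of its values. Rollouts after the $i$th contribute at most $T^{n-i}$. Hence

$$\nu(\tau=i)\le Y(\ell)\sum_{j=0}^{i-1}\binom{i-1}j\frac{(\gamma_LL)^j}{j!}\,T^{\,n-1-j}.$$

Put $F=(\gamma L)^{n-1}/(n-1)!$. Only the term with $i=n$ and $j=n-1$ has order $L^{n-1}$. Therefore

$$\nu(\tau<n)=Y(\ell)\,o(F),\qquad \nu(\tau=n)\le(1+o(1))\,Y(\ell)F.$$

**Conclusion.** A rollout contributes to $\Gamma$ only if its trajectory has at least $\ell$ hits. Its contribution is then its reward minus the value of its first vertex of depth at least $\ell$. Thus $|\Gamma|\le n$, and $\Gamma=0$ unless $\tau\le n$.

On $\{\tau=n\}$ we have $\Gamma=r-\varepsilon^m$ for the last rollout. Its last $m$ steps keep their original law under $\nu$, and no rollout follows it. So

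$$\int\Gamma^2d\nu\le v\,\nu(\tau=n)+n^2\nu(\tau<n)\le(1+o(1))\,v\,\varepsilon z^{\ell-1}F.$$

Substituting into (11) and using $y^2/z=\varepsilon$ gives

$$\mathrm{Var}_P(\widehat g)\ge(1-o(1))\,\frac{(1-\varepsilon)^2p\,(1-\varepsilon^m)}F,$$

uniformly over designs. By (9), $\sigma^2\sim(1-\varepsilon)^2p$. Let $L\to\infty$ and then $m\to\infty$. □

## F When do trees help: precise statements

### F.1 Front-loaded profiles

**Proposition F.1.** *Fix $n\ge3$. Take the supremum of the worth over unbiased designs and over tasks with $\sigma^2>0$ and $q_1^*\ge\dots\ge q_L^*$. As $L\to\infty$:*

1. *For previsible samplers with an edge cap of $nL$, it lies between $2(n-1)-o(1)$ and $2n$.*
2. *For forward samplers with a rollout cap of $n$, it is $2^{n-1}-o(1)$, and $\widehat g_{\rm anc}$ suffices.*
3. *For retrospective samplers with a rollout cap of $n$, it equals*
$$L\Big/\sum_{t=1}^L\binom{t+n-1}{n-1}^{-1}=(n-2+o(1))L.$$

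*The examples can be chosen so that the RLOO profile $q_t$ is also decreasing.*

*Proof.* Both $q_t^*$ and $1/M_t$ are non-increasing. By (6) and Chebyshev's sum inequality, the worth is at most $L/\sum_tM_t^{-1}$. This proves the upper bounds in parts 2 and 3. For part 1, use

$$\frac{(n-1)L}{L-t+1}\le M_t^{\rm prev}=1+\Big\lfloor\frac{(n-1)L}{L-t+1}\Big\rfloor\le\frac{nL}{L-t+1}.$$

The sum in part 3 tends to $1/(n-2)$, because its $t$th term is $\frac{n-1}{n-2}\big[\binom{t+n-2}{n-2}^{-1}-\binom{t+n-1}{n-2}^{-1}\big]$.

For the examples, take chain tasks with $\lambda$ strictly decreasing. By Appendix C.1, both profiles are decreasing for small $\varepsilon$. For each $L$, let $\varepsilon\to0$ and then let $\lambda$ tend to the uniform vector.

Part 3 now follows from Theorem 3.7. For part 2, apply Lemma C.1 with binary forks at depths $0,\dots,n-2$. The limiting bound on $\mathbb E\widehat V^2/p$ is at most $2^{1-n}+n/L$.

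For part 1, follow a single path. If it announces $J=j\ge2$, give its vertex at depth $j-1$ exactly $M_j^{\rm prev}$ children. This is previsible and obeys the cap. The second moment of a binomial variable gives

$$\mathbb E\widehat V^2\le p\Big(\lambda_1+\sum_{j\ge2}\frac{\lambda_j}{M_j^{\rm prev}}+\varepsilon\Big).$$

In the limit the bracket is at most $1/(2(n-1))+O(1/L)$, so $\widehat g_0$ has the required worth. □

### F.2 Pass rates

**Proposition F.2.** *Suppose rewards are binary with pass rate $p\in(0,1)$, $\sigma^2>0$, and $\|\Psi\|\le R$ on successful trajectories. Under a rollout cap of $n$, every unbiased design is worth at most*

$$\frac{R^2p}{\sigma^2}\sum_{j=0}^{n-1}(n-j)\frac{\ln^j(1/p)}{j!}.$$

*Proof.* Apply Lemma B.2 to each coordinate of $h=X_{b^*}-G$, and collect the resulting sums into a vector $\Gamma$. Optimality of $b^*$ gives $\mathbb E[\langle D_t^{b^*},\psi_t\rangle\mid S_{t-1}]=0$. Hence $\mathbb E\langle X_b,h\rangle=\sigma^2$ for every $b$, and Cauchy–Schwarz gives $\sigma^4\le\mathrm{Var}(\widehat g)\,\mathbb E\|\Gamma\|^2$.

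At every history, $D_t^{b^*}$ has conditional second moment at most that of $D_t^0$. A rollout from $s$ therefore adds at most $\mathrm{Var}(r\Psi\mid s)\le R^2V(s)$ to $\mathbb E\|\Gamma\|^2$. So $\mathbb E\|\Gamma\|^2$ is at most $R^2$ times the expected number of successful rollouts.

Let $U_i$ be the largest value of $V$ in the tree after $i$ rollouts, with $U_0=p$, and keep it constant after the sampler stops. Along rollout $i$, the value is a nonnegative martingale starting at no more than $U_{i-1}$. Doob's maximal inequality gives

$$\Pr\big(\ln(U_i/U_{i-1})\ge x\mid\text{past}\big)\le e^{-x},\qquad x>0.$$

Thus $\ln(U_i/p)$ is stochastically dominated by a sum of $i$ independent unit exponentials. Rollout $i$ can succeed only if $U_i=1$, which has probability at most $p\sum_{j<i}\ln^j(1/p)/j!$. Sum over $i\le n$. □

On the uniform chain with fixed $\varepsilon$, we may take $R=1-\varepsilon$. Then $R^2p/\sigma^2\to1$ and $L=\ln(1/p)/\ln(1/\varepsilon)$, so Theorem 4.2 shows that the order $\ln^{n-1}(1/p)$ is attained.
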